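# Learning Preferences over $k$ Hidden Temporal Goals: Comparisons of About $\log_2 k$ Trajectories Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with several temporal goals weakly prefers one trajectory to another when it satisfies every goal that the other does. Such a preference can be encoded as a Preference Deterministic Finite Automaton (PDFA), but the PDFA may be exponentially larger than the goals. This paper determines how large a comparison must be for the preference to be learned at a cost polynomial in the size of the goals. Pairwise comparisons do not suffice: for $k$ goals with $O(k^3)$ states each, $2^{\Omega(k)}$ comparisons and equivalence queries are needed. We therefore let the user compare two short lists of trajectories, and we find a sharp threshold. Given a best and a worst trajectory, comparisons involving $\lceil\log_2 k\rceil+3$ other trajectories allow exact learning in expected polynomial time. With $\log_2 k-\log_2\log_2 k-\omega(1)$ trajectories, every learner with polynomial-size hypotheses needs superpolynomially many queries. Both results are unconditional. Under a standard cryptographic assumption, $(1-\eta)\log_2 k$ trajectories do not even allow weak prediction, for any fixed $\eta>0$. We also show that identifying the goals themselves has a second threshold, at about $k$ trajectories, and we extend the algorithm to conflicting and quantitative goals.

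## 1 Introduction

A robot that cannot do everything its user wants must know which outcomes the user would rather have. In preference-based planning with temporal goals, this knowledge is a preorder on trajectories, in which some pairs are incomparable. Rahmani, Kulkarni and Fu [2] compile such a preorder into a PDFA by taking a product of the automata of the goals. Rahmani and Fu [1] pose the inverse problem of inferring the goals and the preference from pairwise comparisons. They treat it as the problem of learning the PDFA. They prove that deciding whether a small consistent PDFA exists is NP-complete, recover the PDFA from a characteristic sample, and leave active learning for future work.

Passing to the PDFA is costly when goals overlap. Take the pollinating robot of [1], and let its garden have $k$ kinds of flowers, each of which the supervisor wants pollinated. Each goal has a two-state automaton, but the PDFA has $2^k$ states. One would like to learn the goals separately. The obstacle is that the supervisor never names a goal: the answer "incomparable" says only that some goal favors each side.

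The robot could ask slightly richer questions. It could show two equally long lists of runs, one list being at least as good as the other if it meets every goal at least as often. This raises two questions. (1) Can the preference be learned from pairwise comparisons at a cost polynomial in the size of the goals? (2) If not, how many trajectories must one comparison involve?

**Related work.** Shah et al. [3] learn one specification from membership and preference queries. Hsiung, Biswas and Chaudhuri [4] learn a Moore machine from equivalence queries and comparisons in a total preorder. Their bounds, like those of [1], depend on the whole automaton. Moerman [5] avoids the product by running one learner per component and forwarding counterexamples. We use the same architecture, but his method observes the output of each component, which is hidden here.

Representing an incomplete preference over lotteries by several expected utilities is classical [6]. Shao et al. [7] use comparisons of weighted sets of trajectories to learn how a user weighs known objectives. Drago et al. [8] study preference-based reinforcement learning with several objectives. Flanigan and Si [9] exhibit priorities that local pairwise comparisons cannot identify. In our setting pairwise comparisons determine the target completely, and the question is efficiency. In a known feature space, the nearest problem is learning intersections of halfspaces with membership queries [10].

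Angluin and Kharitonov [11] proved that intersections of automata are cryptographically hard to learn with membership queries. Their result does not address queries that involve several words. Our lower bounds use an adversary in the spirit of Angluin's approximate fingerprints [12], and the repeated-input encoding of Pitt and Warmuth [13] and Kearns and Valiant [14]. Our algorithm uses the known fact that $\log_2 k$ labels single out some member of any family of $k$ sets; see, for example, [15]. To our knowledge, neither a polynomial-time learner for hidden overlapping regular goals nor a threshold on comparison size was known.

Our contributions are the following.

- We prove that pairwise comparisons require exponentially many queries, and that efficient learning requires comparisons of $\log_2 k-\log_2\log_2 k-O(1)$ trajectories. A cryptographic version covers approximate learning with arbitrary hypotheses (Section 3).
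- We give an algorithm whose comparisons involve $\lceil\log_2 k\rceil+3$ trajectories besides a best and a worst one (Section 4). We prove that it learns the preference exactly in expected polynomial time (Section 5).
- We prove that comparisons of $k$ trajectories identify the set of goals, while comparisons of $k-2$ do not. We also treat conflicting and quantitative goals (Section 5).

Section 6 works through the garden example, and Section 7 concludes.

## 2 Preliminaries

**Notations.** $\Sigma$ is a finite alphabet and $\epsilon$ is the empty word. All deterministic finite automata (DFAs) are complete. A *lottery* $\mu$ is a finitely supported distribution on $\Sigma^*$ with rational probabilities, and $\mu(L)$ is the probability of a language $L$. A word is identified with its point mass, and a list of words with the uniform distribution on its entries.

**Definition 1.** A *$(k,n)$-goal model* is a set $G$ of at most $k$ languages, called *goals*, each accepted by a DFA with at most $n$ states. It defines the preorder
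$$\mu\succeq_G\nu\iff \mu(L)\ge\nu(L)\ \text{ for all }L\in G.$$
*Anchors* for $G$ are a word $\top$ that belongs to every goal and a word $\bot$ that belongs to none. A model is *anchored* if it comes with such words.

On words, a $(k,n)$-goal model is encoded by a PDFA with at most $n^k$ states. Conversely, every PDFA with $n$ states and $k$ ranks gives a $(k,n)$-goal model with the same preorder on words. Take one goal for each rank $o$, consisting of the words of rank $o$ or better. The resulting order on lotteries is the weak stochastic order used for planning in [2].

**Example 1.** In the garden of [1], the letters $t,d,o$ stand for tulips, daisies and orchids. There are four outcomes:

- $p_1$: tulips first, then another kind;
- $p_2$: two kinds, not starting with tulips;
- $p_3$: only tulips;
- $p_4$: anything else.

Here $p_1$ is best, $p_4$ is worst, and $p_2,p_3$ are incomparable. After dropping the trivial goal $\Sigma^*$, the goals are $L_1=p_1$, $L_2=p_1\cup p_2$ and $L_3=p_1\cup p_3$. The words $\top=td$ and $\bot=\epsilon$ are anchors.

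**Definition 2.** A teacher for $G$ answers two kinds of queries.

1. A *comparison* is a pair of lotteries $(\mu,\nu)$. The answer says whether $\mu\succeq_G\nu$ and whether $\nu\succeq_G\mu$. Its *size* is the number of distinct words, other than the anchors, in the two supports.
2. An *equivalence query* is a hypothesis $H$ defining a preorder on words. The teacher accepts if it agrees with $\succeq_G$ on words. Otherwise the teacher returns a *counterexample* $(u,v)$, for which exactly one of $u\succeq_Gv$ and $u\succeq_Hv$ holds. Its length is $\max(|u|,|v|)$.

The pairwise comparisons of [1] have size at most two.

> **Problem: Learning a Goal Model (LGM)**
>
> *Input:* Bounds $k,n$, anchors, and a teacher for an unknown anchored $(k,n)$-goal model.
>
> *Output:* A hypothesis that the teacher accepts.

**Definition 3.** A randomized learner for LGM over a fixed alphabet is *query-efficient* if there is an integer $c$ such that the following hold for all $k,n,m\ge2$, all targets and all teachers.

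1. Its hypotheses have at most $2^{(kn)^c}$ indifference classes.
2. With probability at least $2/3$, one of its first $(knm)^c$ queries is accepted or receives a counterexample longer than $m$.

Running time is not restricted. The first condition allows every goal model with $(kn)^c$ goals, and it allows exponentially large PDFAs.

## 3 Hardness of learning from small comparisons

We construct random goals whose answers to small comparisons almost never depend on the random choices.

Let $\Pi$ be a partition of $\Sigma^*$ with distinct blocks $B_\top\ni\top$ and $B_\bot\ni\bot$. Call the other blocks *free*. A language is *admissible* if it is the union of $B_\top$ and some free blocks. Write $\mu\succeq_\Pi\nu$ if $\mu(L)\ge\nu(L)$ for every admissible $L$. With $\Delta=\mu-\nu$, this means
$$\Delta(B_\top)+\sum_{B\text{ free}}\min\{0,\Delta(B)\}\ge0. \tag{1}$$

**Definition 4.** A random admissible language is *$s$-generic* if, for every set of at most $s$ free blocks, each pattern of inclusion and exclusion of these blocks has probability at least $2^{-s-1}$.

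**Lemma 1.** *Let $G$ consist of $k$ independent copies of an $s$-generic language. A fixed comparison of size at most $s$ has different answers under $\succeq_G$ and $\succeq_\Pi$ with probability at most $2e^{-k/2^{s+1}}$.*

**Proof:** If $\mu\succeq_\Pi\nu$, then $\mu\succeq_G\nu$, because all goals are admissible. Otherwise some admissible $L^*$ has $\mu(L^*)<\nu(L^*)$. The supports meet at most $s$ free blocks. Any goal that agrees with $L^*$ on these blocks witnesses $\mu\not\succeq_G\nu$. There is no such goal with probability at most $(1-2^{-s-1})^k\le e^{-k/2^{s+1}}$. The same argument applies to $(\nu,\mu)$. $\square$

We use the Schwartz–Zippel lemma [16]: a nonzero polynomial of total degree at most $d$ over a field vanishes with probability at most $d/|S|$ when its variables are drawn independently and uniformly from a finite set $S$.

**Theorem 1.** *Let $k\ge1$, $s\ge2$, $\kappa\ge3$ and $0\le h<2^\kappa$ be integers, and put*
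$$n=4\kappa^3s^4,\qquad q=\left\lfloor\tfrac14e^{k/2^{s+1}}\right\rfloor .$$
*Consider a learner whose comparisons have size at most $s$ and whose hypotheses have at most $2^h$ indifference classes. There are an anchored $(k,n)$-goal model over $\{0,1\}$ and a teacher for it with the following property. With probability at least $1/2$, every equivalence query among the first $q$ queries receives a counterexample of length at most $\kappa(h+1)$.*

**Proof:** Choose a prime $p$ with $\kappa s^2\le p\le2\kappa s^2$. Cut a word $w$ whose length is divisible by $\kappa$ into chunks $e^1,\dots,e^t\in\{0,1\}^\kappa$, and associate with it the polynomial
$$Q_w=\sum_{j=1}^t\ \prod_{i:\,e^j_i=1}X_i\ \in\mathbb F_p[X_1,\dots,X_\kappa].$$
The free blocks of $\Pi$ are the classes of such words with equal polynomials. Let $B_\top$ contain the words of length $1$ modulo $\kappa$, and let $B_\bot$ contain all remaining words. The anchors are $\top=0$ and $\bot=00$.

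Choose a point $z\in\mathbb F_p^\kappa$ and a subset $R\subseteq\mathbb F_p$ independently and uniformly, and set
$$L=B_\top\cup\{w:\ \kappa\text{ divides }|w|\text{ and }Q_w(z)\in R\}.$$
A DFA for $L$ stores the position modulo $\kappa$, the product within the current chunk, and the sum over completed chunks. It has $\kappa p^2\le n$ states.

Given at most $s$ distinct polynomials $Q_w$, two of them agree at $z$ with probability at most $\binom s2\kappa/p\le1/2$. When their values are distinct, their memberships in $R$ are independent fair bits. Hence $L$ is $s$-generic. Let $G$ consist of $k$ independent copies of $L$.

Next define an *ideal teacher*, which does not depend on $G$. It answers comparisons by $\succeq_\Pi$. For equivalence queries, fix $h+1$ distinct chunks. Concatenating each subset of them in a fixed order gives $2^{h+1}$ words of length at most $\kappa(h+1)$, all in different free blocks. Any hypothesis $H$ is indifferent between two of these words. The ideal teacher returns the first such pair $(u,v)$. Then $u\succeq_Hv$ and $u\not\succeq_\Pi v$.

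The real teacher for $G$ is always truthful. It returns the ideal pair whenever that pair is a counterexample.

Fix the learner's random bits. Its first $q$ exchanges with the ideal teacher are then fixed. Each involves one comparison of size at most $s$, namely the query itself or the returned pair. By Lemma 1, $G$ agrees with $\Pi$ on all of them with probability at least $1-2qe^{-k/2^{s+1}}\ge1/2$. In that event the real and ideal exchanges coincide, by induction on the queries. Averaging over the learner's random bits and then fixing $G$ completes the proof. $\square$

Taking $s=2$ and $\kappa=k$ answers the first question. For $k$ goals with $64k^3$ states each, a learner that uses pairwise comparisons and hypotheses with fewer than $2^k$ goals needs $\Omega(e^{k/8})$ queries.

**Corollary 1.** *If a query-efficient learner over $\{0,1\}$ uses comparisons of size at most $s(k)$, then $s(k)\ge\log_2k-\log_2\log_2k-O(1)$.*

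**Proof:** Let $k$ be large and put $s=\max\{2,s(k)\}$. We may assume $s\le\log_2k$. Apply Theorem 1 with $\kappa=k$ and $h=(kn)^c<2^k$, and put $m=k(h+1)$. Definition 3 forces $q<(knm)^c=k^{O(1)}$. Thus $k/2^{s+1}=O(\log k)$. $\square$

We next rule out approximate learning with arbitrary hypotheses, and show that anchors cannot simply be omitted.

A *predictor* receives $k$, $n$ and $m$. It may ask comparisons, and it may draw pairs of words of length at most $m$, with their answers, from a distribution $\mathcal D$. It then receives a fresh pair from $\mathcal D$ and guesses the answer without further queries. It is a *weak predictor* if, for every target and every $\mathcal D$, it is correct with probability at least $1/2+1/\mathrm{poly}(k,n,m)$.

**Assumption 1.** There is a pseudorandom family $F_K:\{0,1\}^\kappa\to\{0,1\}$ whose members have fan-in-two circuits of depth $O(\log\kappa)$. Pseudorandom means that no randomized polynomial-time oracle algorithm distinguishes $F_K$, for a random key $K$, from a random function with non-negligible advantage.

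This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers [17].

**Theorem 2.** *Under Assumption 1, there is no polynomial-time weak predictor*

*(a) for anchored goal models, with comparisons of size at most $(1-\eta)\log_2k$, for any fixed $\eta\in(0,1)$; or*

*(b) for goal models without anchors, with comparisons of unrestricted size.*

**Proof:** By Barrington's theorem [18], a fan-in-two circuit of depth $d$ is simulated by a five-state program with at most $4^d$ steps. Each step permutes the states according to one prescribed input bit, and the final state determines the output. Pad the programs for the functions $F_K$ to a common length $T=\mathrm{poly}(\kappa)$, and put $\ell=\kappa T$.

View $w\in\{0,1\}^\ell$ as $T$ chunks of length $\kappa$. Let $A_K(w)$ be the output when step $j$ reads its bit from chunk $j$. Write $x^T$ for $T$ copies of $x\in\{0,1\}^\kappa$, and call such words *repeated*. Then $A_K(x^T)=F_K(x)$.

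For $f:\{0,1\}^\kappa\to\{0,1\}$, define a partition $\Pi_f$ as follows. Each non-repeated word of length $\ell$ is a free block by itself. The block $B_\top$ is $\{\epsilon\}\cup\{x^T:f(x)=1\}$, and $B_\bot$ is the rest. Take $\top=\epsilon$ and $\bot=0$. Let $\mathcal D$ be the distribution of $(x^T,0)$ for uniform $x$.

Choose a prime $p\in[2\ell,4\ell]$. Draw $b\in\mathbb F_p^\ell$ uniformly. Independently, draw $a$ uniformly from the vectors orthogonal to the subspace $\{x^T:x\in\mathbb F_p^\kappa\}$. Then $a\cdot w$ is zero for repeated $w$ and uniform for every other $w\in\{0,1\}^\ell$. With two new symbols $y_0,y_1$, define
$$g(w)=\begin{cases}y_1&\text{if }w=\epsilon,\\ y_0&\text{if }|w|\notin\{0,\ell\},\\ y_{A_K(w)}&\text{if }|w|=\ell\text{ and }a\cdot w=0,\\ b\cdot w&\text{otherwise.}\end{cases}$$
An automaton with $n=5p^2(\ell+1)+1$ states computes $g$ by storing the position, the program state and two partial sums. For $f=F_K$, the function $g$ equals $y_1$ on $B_\top$ and $y_0$ on $B_\bot$.

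*Goals for (a).* Put $k=\kappa^{\lceil1/\eta\rceil}$ and $s=\lfloor(1-\eta)\log_2k\rfloor$. Let $L=g^{-1}(R\cup\{y_1\})$ for a uniform subset $R\subseteq\mathbb F_p$. This language is admissible for $\Pi_{F_K}$. Any set of at most $s$ non-repeated words of length $\ell$ receives distinct $g$-values in $\mathbb F_p$ with probability at least $1-(s+\binom s2)/p$. This is at least $1/2$ for large $\kappa$, so $L$ is $s$-generic.

Let $G$ consist of $k$ copies of $L$ with the same key and independent $a,b,R$. Call the answer given by $\Pi_f$ *ideal*. By Lemma 1, for $f=F_K$ a fixed comparison of size at most $s$ has a non-ideal answer with probability at most $2e^{-\kappa/2}$.

*Goals for (b).* Put $k=\kappa$. Let $L=g^{-1}(R)$ for a uniform subset $R\subseteq\mathbb F_p\cup\{y_0,y_1\}$, and form $G$ as before. The *ideal* answer to $(\mu,\nu)$ is now "indifferent" if $\Delta=\mu-\nu$ gives mass zero to every block of $\Pi_f$, and "incomparable" otherwise. For $f=F_K$, an ideal answer "indifferent" is always correct. In the other case, we claim that with probability at least $1/4$ some fiber of $g$ has nonzero $\Delta$-mass.

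If $\Delta$ vanishes on all free blocks, then $\Delta(g^{-1}(y_1))=\Delta(B_\top)=-\Delta(B_\bot)\ne0$. Otherwise $\Delta(w_0)\ne0$ for some non-repeated $w_0$ of length $\ell$, and $a\cdot w_0\ne0$ with probability at least $1/2$. For such $a$, the complex polynomial
$$\sum_{|w|=\ell,\ a\cdot w\ne0}\Delta(w)\prod_{j=1}^\ell Y_j^{w_j}$$
is nonzero and has degree at most $\ell$. Put $\zeta=e^{2\pi i/p}$. Its value at $Y_j=\zeta^{b_j}$ is $\sum_{c\in\mathbb F_p}\Delta(g^{-1}(c))\zeta^c$. By the Schwartz–Zippel lemma, this value is nonzero with probability at least $1-\ell/p\ge1/2$. The claim follows.

Given a fiber of nonzero mass, toggling its membership in $R$ shows that $\Delta(L)\neq0$ with probability at least $1/2$. Complementing $R$ reverses the sign of $\Delta(L)$. So each sign has overall probability at least $1/16$, and the answer of $G$ is non-ideal with probability at most $2e^{-\kappa/16}$.

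*The distinguisher.* Suppose a weak predictor exists in either setting. Given an oracle $f$, run the predictor on $\mathcal D$ with ideal answers, and accept if its final guess is the ideal answer. Ideal answers are computable in polynomial time, using (1) in case (a). They require $f(x)$ only when $x^T$ occurs in a comparison or a drawn pair.

Let $f=F_K$. Once the key, the drawn pairs and the predictor's random bits are fixed, the ideal run is fixed. A union bound over its polynomially many answers shows that it equals the run against $G$, except with exponentially small probability. So we accept with probability at least $1/2+1/\mathrm{poly}(\kappa)$.

If $f$ is random, the final $x$ is new except with probability $\mathrm{poly}(\kappa)2^{-\kappa}$. Its ideal answer is then uniform over two values and independent of the predictor's view. So we accept with probability at most $1/2+\mathrm{poly}(\kappa)2^{-\kappa}$. This contradicts Assumption 1. $\square$

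## 4 Algorithm Description

The algorithm runs several DFA learners. Each follows a set of goals that have agreed on all of its questions so far. The algorithm cannot see these sets, but it can test whether they are empty. For finite sets of words $P,N$, define the *cell*
$$G[P,N]=\{L\in G:\ P\subseteq L,\ N\cap L=\emptyset\}.$$

**Lemma 2.** *Let $G$ be anchored and let $P,N$ be nonempty. Let $\mu$ be the list consisting of $N$ and $|P|-1$ copies of $\top$. Let $\nu$ be the list consisting of $P$ and $|N|-1$ copies of $\bot$. Then $G[P,N]\neq\emptyset$ if and only if $\mu\not\succeq_G\nu$.*

**Proof:** Both lists have length $d=|P|+|N|-1$. For each goal $L$,
$$d\,(\mu(L)-\nu(L))=|N\cap L|+|P\setminus L|-1.$$
This is negative exactly when $L\in G[P,N]$. $\square$

We call this comparison the *probe* of $(P,N)$. As a subroutine we use the following result.

**Proposition 1** (Angluin [19]; Rivest and Schapire [20]). *There is a deterministic algorithm that learns any language with a DFA of at most $n$ states from membership queries and counterexample words. If the counterexamples have length at most $m\ge2$, it runs in time polynomial in $n,m,|\Sigma|$ and asks $O(|\Sigma|n^2+n\log m)$ membership queries. It makes at most $n$ conjectures, each a DFA with at most $n$ states.*

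A *thread* consists of a pair $(P,N)$, a copy of this DFA learner, and a counter of coin tosses that starts at zero. Put $D=\lceil\log_2k\rceil$. Every membership query $x$ of a thread $\tau$ is answered by the following procedure.

**Procedure Label$(\tau,x)$**

1. Probe $(P\cup\{x\},N)$ and $(P,N\cup\{x\})$.
2. If only the first cell is nonempty, return 1. If only the second is, return 0. In both cases leave $P$ and $N$ unchanged.
3. If both are nonempty and $\tau$ has already tossed $D$ coins, *abort* $\tau$: stop it and delete it.
4. Otherwise toss a fair coin. On heads, add $x$ to $P$ and return 1. On tails, add $x$ to $N$ and return 0.

A thread stores only the words that split its cell. This keeps its probes small however many questions it asks.

**Algorithm 1: LearnGoals**

Start with no threads, and repeat the following round.

1. Submit the set $H$ of the current conjectures of all threads. If it is accepted, return $H$. Otherwise receive $(u,v)$.
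2. For each thread $\tau$, call Label$(\tau,u)$ and Label$(\tau,v)$. If its conjecture disagrees with one of these labels, *correct* $\tau$: give that word to its DFA learner as a counterexample, and run the learner to its next conjecture.
3. If no thread was corrected or aborted in step 2, create a thread with $P=\{v\}$ and $N=\{u\}$, and run it to its first conjecture.

## 5 Exact identification

Lemma 3 shows that different threads follow different goals. Lemma 4 shows that few threads are wasted. Together they give the main theorem.

**Lemma 3.** *Throughout Algorithm 1, the cells of the existing threads are nonempty and pairwise disjoint. Every goal in the cell of a thread agrees with all labels returned for that thread.*

**Proof:** When Label returns, it has either kept the cell or replaced it by a nonempty subset. Every goal that remains has the returned label. So only the creation of a thread needs an argument.

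Suppose step 2 makes no correction and aborts no thread. Then each conjecture agrees on $u$ and $v$ with every goal in its thread's cell, and this cell is nonempty. Consequently $u\succeq_Gv$ would imply $u\succeq_Hv$. As $(u,v)$ is a counterexample, we must have $u\not\succeq_Gv$ and $u\succeq_Hv$.

The first relation says that $G[\{v\},\{u\}]$ is nonempty. The second says that no conjecture contains $v$ and omits $u$, and so no goal in an existing cell does. The new cell is therefore disjoint from the others. $\square$

**Lemma 4.** *For every teacher, the total number $Z$ of threads created satisfies $\mathbb E Z\le2k$.*

**Proof:** Condition on the history up to the creation of a thread. Let $X_0\le k$ be the size of its initial cell. Let $X_j$ be the size just after its $j$-th toss, with $X_j=0$ if there is no such toss. Each toss selects one of two parts of the cell, and these parts are determined before the toss. Hence $\mathbb EX_j\le\mathbb EX_{j-1}/2$, and $\mathbb EX_D\le k/2^D\le1$. The thread can abort only if $X_D\ge2$, which has probability at most $1/2$.

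By Lemma 3, at most $k$ threads are never aborted. Summing over threads in order of creation gives
$$k\ \ge\ \sum_{j\ge1}\Pr[\text{thread } j\text{ is created and never aborted}]\ \ge\ \tfrac12\sum_{j\ge1}\Pr[Z\ge j]=\tfrac12\,\mathbb EZ.\qquad\square$$

**Theorem 3.** *Algorithm 1 solves LGM with probability one. All its hypotheses are $(k,n)$-goal models, and all its comparisons have size at most $\lceil\log_2k\rceil+3$. If counterexamples have length at most $m\ge2$, then in expectation it uses at most $2k(n+1)+1$ equivalence queries,*
$$O\big(kn\,(|\Sigma|n+\log m+k)\big)$$
*comparisons, and time polynomial in $k,n,m,|\Sigma|$.*

**Proof:** A thread stores at most $D+2$ words, so a probe has size at most $D+3$.

At any moment, pick a goal in the current cell of a thread. By Lemma 3, all the answers and counterexamples that the thread has received are valid for this goal. Its history is thus an initial part of a legitimate run of the DFA learner, and Proposition 1 applies. In particular, its conjectures have at most $n$ states, and it is corrected at most $n-1$ times. By Lemma 3, at most $k$ threads exist at once.

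Every unsuccessful round creates, corrects or aborts a thread. So there are at most $(n+1)Z$ such rounds. Each spends at most $4k$ probes on labeling $u$ and $v$. Each membership query costs two probes, which adds $O(Z(|\Sigma|n^2+n\log m))$ probes in total. The running time is likewise at most $Z+1$ times a polynomial. Lemma 4 now gives the bounds and termination with probability one. The algorithm stops only when its hypothesis is accepted. $\square$

For $k\le|\Sigma|n$, the bound on comparisons has the same order as the bound for $k$ runs of Proposition 1 with a separate teacher for each goal.

Since $Z\le6k$ with probability at least $2/3$, Algorithm 1 is query-efficient. With Corollary 1, this answers the second question.

**Corollary 2.** *Over $\{0,1\}$, query-efficient learning is possible with comparisons of size $\lceil\log_2k\rceil+3$, and it requires comparisons of size $\log_2k-\log_2\log_2k-O(1)$.*

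If a small error is acceptable, random pairwise comparisons can replace equivalence queries.

**Corollary 3.** *Let $\mathcal D$ be any distribution on pairs of words of length at most $m$. Suppose the learner may draw answered pairs from $\mathcal D$ and ask comparisons of size $\lceil\log_2k\rceil+3$. Then an anchored $(k,n)$-goal model can be learned to error $\eta$ under $\mathcal D$, with probability $1-\gamma$, in time polynomial in $k,n,m,|\Sigma|,1/\eta,1/\gamma$.*

**Proof:** Following [19], test the $j$-th hypothesis on $\lceil\eta^{-1}\ln(2^{j+1}/\gamma)\rceil$ fresh pairs. Any disagreement gives a counterexample. A hypothesis with error above $\eta$ passes with probability at most $\gamma2^{-j-1}$, and these probabilities sum to $\gamma/2$. By Lemma 4, $Z\le4k/\gamma$ with probability at least $1-\gamma/2$, which bounds the time. $\square$

By Theorem 2(a), under Assumption 1 the leading term $\log_2k$ is optimal here too.

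### Recovering the goals

Different sets of goals can give the same preorder on words while ordering randomized policies differently. Call a teacher *strong* if it accepts $H$ only when $\succeq_H$ and $\succeq_G$ agree on all lotteries, and otherwise returns a pair of lotteries on which they differ.

**Theorem 4.** *Let $k\ge2$, and let $G$ be a nonempty anchored $(k,n)$-goal model.*

*(a) With a strong teacher, a deterministic algorithm outputs exactly the set $G$. It uses comparisons of size at most $k$, at most $kn+1$ equivalence queries, and time polynomial in $k,n,|\Sigma|$ and the encoding length of the counterexamples. The teacher can always choose counterexamples of size at most $k$.*

*(b) The answers to all comparisons of size at most $k-2$ do not determine $G$ in general.*

**Proof:** (a) Modify Algorithm 1 so that threads never abort and always take heads. On a counterexample $(\mu,\nu)$, step 2 labels all words in the union $W$ of the two supports. If there is no correction, the argument of Lemma 3 shows that some goal has $\mu(L)<\nu(L)$ and that no such goal lies in an existing cell.

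To create a thread, start with the single pair $(\{\top\},\{\bot\})$ and process the words of $W$ in turn. For each current pair, probe its two extensions by the word. If both cells are nonempty, replace the pair by both extensions. Otherwise keep the pair and record the common label. The resulting cells partition $G$ according to $L\cap W$, and these intersections are known. Start a thread at a cell whose goals have $\mu(L)<\nu(L)$.

Lemma 3 continues to hold. There are thus at most $k$ threads and at most $kn$ unsuccessful rounds. Every stored word other than the anchors strictly shrinks a nonempty cell. So a pair contains at most $k-1$ such words, and every probe has size at most $k$.

It remains to show that any hypothesis $H\ne G$ has a counterexample of size at most $k$. Let $H'=H\setminus\{\emptyset,\Sigma^*\}$, which defines the same order as $H$. Since the cells are disjoint and nonempty, $|H|\le|G|$, and hence $H'\ne G$.

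If a member of $H'$ omits $\top$ or contains $\bot$, then some pair $(\top,w)$ or $(w,\bot)$ is a counterexample. Otherwise $H'$ is anchored. Choose a language $L$ that belongs to just one of $G$ and $H'$. For each member of the other set, choose a word on which it differs from $L$. Put these words and the anchors into $P$ or $N$ according to their membership in $L$. By Lemma 2, the probe of $(P,N)$ distinguishes the two models, and it has size at most $k$.

(b) Take distinct words $w_1,\dots,w_{k-1}$ other than the anchors. Consider the model with the goals $\{\top,w_i\}$, and the model that also has the goal $\{\top\}$. A comparison of size at most $k-2$ omits some $w_i$. Each of its lotteries then gives $\{\top\}$ the same probability as $\{\top,w_i\}$. So the two models answer alike. $\square$

### Conflicting and quantitative goals

When goals conflict, no word satisfies all of them. It is enough to know one change that improves every goal. For instance, a mixture of demonstrations that together exhibit all goals improves on a run that satisfies none.

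We prove this for objectives computed by weighted automata, which include DFAs and the total rewards of reward machines. A weighted automaton with $n$ states computes $f(a_1\cdots a_t)=\xi M_{a_1}\cdots M_{a_t}\xi'$, where the row $\xi$, the $n\times n$ matrices $M_a$ and the column $\xi'$ are rational. Extend $f$ linearly to finitely supported signed measures. Given $f_1,\dots,f_k$, let $\mu\succeq\nu$ mean that $f_i(\mu)\ge f_i(\nu)$ for all $i$.

**Theorem 5.** *Let $f_1,\dots,f_k$ have weighted automata with at most $n$ states and weights of at most $b$ bits. Suppose the learner knows $k,n,b$ and lotteries $\alpha,\beta$ with $f_i(\alpha)>f_i(\beta)$ for all $i$. Then the preorder on words can be learned exactly from comparisons and equivalence queries, as a list of at most $k$ weighted automata. The expected time is polynomial in $k,n,b,m,|\Sigma|$ and the encoding lengths of $\alpha,\beta$. Each comparison involves at most $\lceil\log_2k\rceil+3$ words outside the supports of $\alpha$ and $\beta$.*

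**Proof:** The functions $g_i=(f_i-f_i(\beta))/(f_i(\alpha)-f_i(\beta))$ on words define the same order and have weighted automata with at most $n+1$ states. Their linear extensions satisfy $g_i(\alpha)=1$ and $g_i(\beta)=0$. For a finite set $W$ of words, the known bounds give an integer $M(W)$ of polynomial bit length that bounds the absolute numerators and the denominators of all $g_i(w)$ with $w\in W$.

For an integer combination $\Delta$ of words, let $\phi(\Delta)=\min_ig_i(\Delta)$. For rational $c$, the signed measure
$$\Delta-c\alpha+(c-\Delta(\Sigma^*))\beta$$
has total mass zero and $g_i$-value $g_i(\Delta)-c$. It is zero or a positive multiple of a difference of two lotteries. So one comparison decides whether $\phi(\Delta)\ge c$. The numerator and denominator of $\phi(\Delta)$ have known polynomial bit length. Hence binary search and continued-fraction rounding compute it exactly in polynomial time.

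A thread now stores $\Delta$, initially $u-v$, and its cell is the set of indices that attain $\phi(\Delta)$. To label $x$, put $W=\operatorname{supp}\Delta\cup\{x\}$, $M=M(W)$ and $C=3M^{2|W|+1}$. Distinct values $g_i(\Delta)$ differ by at least $M^{-2|W|}$, and $|g_i(x)|\le M$. Thus, for $\sigma=\pm1$, the cell of $C\Delta+\sigma x$ consists of the members of the current cell that minimize $\sigma g_i(x)$. That minimum equals $\phi(C\Delta+\sigma x)-C\phi(\Delta)$.

We therefore obtain the least and the greatest value of $g_i(x)$ on the cell. If they agree, return this value. Otherwise, abort if $D$ coins have already been tossed. If fewer have, choose $\sigma$ by a fair coin, replace $\Delta$ by $C\Delta+\sigma x$, and return the corresponding extreme value.

The two possible new cells are disjoint, which is all that the halving step in Lemma 4 needs. When a thread is created, $\phi(u-v)<0$, so every index in its cell has $g_i(u)<g_i(v)$. Hence the proof of Lemma 3 also applies. Each $\Delta$ has at most $D+2$ words, and each toss adds only polynomially many bits to its coefficients.

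Finally, replace Proposition 1 by the algorithm of Beimel et al. [21], which learns a rational weighted automaton in polynomial time from value queries and counterexample words. The counting argument of Theorem 3 gives the result. $\square$

## 6 Case Study

We trace by hand one possible run of Algorithm 1 on Example 1.

The empty hypothesis makes all words indifferent. Suppose the teacher returns $(\epsilon,td)$. The first thread has $P=\{td\}$ and $N=\{\epsilon\}$, and its cell is $\{L_1,L_2,L_3\}$.

When this thread asks about $t$, the robot asks whether $[\epsilon,td]$ is at least as good as $[td,t]$, and whether $[\epsilon,t]$ is at least as good as $[td,\epsilon]$. Both answers are no, the first because of $L_3$ and the second because of $L_1$ and $L_2$. So the cell splits. Suppose the coin puts $t$ into $N$, and a later coin puts $do$ into $P$. The cell is then $\{L_2\}$, and further corrections can bring the conjecture to $L_2$.

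The hypothesis $\{L_2\}$ wrongly asserts $do\succeq t$. On this counterexample the first thread needs no correction, so a second thread starts with the cell $G[\{t\},\{do\}]=\{L_3\}$. The run ends with $\{L_2,L_3\}$. This is correct on words, because $L_1=L_2\cap L_3$.

A strong teacher would continue with the lists $[do,t]$ and $[td,\epsilon]$. They tie on $L_2$ and $L_3$, yet the supervisor strictly prefers the second. The algorithm of Theorem 4 then starts a third thread and recovers $L_1$.

## 7 Conclusions and Future Work

A preference over $k$ hidden temporal goals can be learned without building its PDFA, but pairwise comparisons cannot do this efficiently. Given anchors, the comparison size needed is $(1+o(1))\log_2k$ for the preference on trajectories, and about $k$ for the set of goals.

The algorithms assume a user who answers consistently and judges lists of runs goal by goal. We have not tested this with people or run experiments, and persistent errors are a natural next case. An additive gap of about $\log_2\log_2k$ remains in Corollary 2. It is also open what can be learned when every queried trajectory must be feasible in the robot's environment.
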